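\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\Reg}{Regret}

\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Beyond Function Types: A Universal Algorithm for Adaptive Regret under Growth of the Cumulative Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual adaptive algorithms for online convex optimization have polylogarithmic regret on every interval whose losses are exp-concave or strongly convex. For static regret, fast rates have a second source: the \emph{cumulative} loss may grow away from its minimizer, as it does for biased linear losses over a ball. We ask whether this can also be exploited on all intervals at once. On such an interval of length $\tau$, existing guarantees give only $O(\sqrt{\tau\log T})$. We present an algorithm whose regret on every interval is controlled by the sublevel sets of that interval's cumulative loss. Under growth with an unknown exponent $\kappa$, its regret is $O(\log T)$ for $\kappa<2$, $O(\log\tau\log T)$ for $\kappa=2$, and $O(\tau^{\frac{\kappa-2}{2\kappa-2}}(\log T)^{\frac{\kappa}{2\kappa-2}})$ for $\kappa>2$. These bounds are dimension-free and hold for adversarial losses, and for $\kappa\neq2$ we prove matching lower bounds. In particular, the stability bound of follow-the-leader can be attained on every interval up to a factor $O(\log T)$. In contrast, its actual regret cannot be attained up to any factor $o(\sqrt T)$.
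\end{abstract}

\section{Introduction}
In online convex optimization (OCO), a learner picks $\w_t$ from a convex domain $\Omega$ in each round $t\in[T]$, then observes a convex function $f_t$ and pays $f_t(\w_t)$ \citep{Zin03}. Its regret on an interval $[p,q]$ of length $\tau=q-p+1$ is
\[
\Reg(p,q)=\sum_{t=p}^q f_t(\w_t)-\min_{\w\in\Omega}\sum_{t=p}^q f_t(\w).
\]
The static regret is $\Reg(1,T)$. In a changing environment one asks for small \emph{adaptive regret}, that is, for a guarantee on all intervals simultaneously \citep{HS07,DGS15}.

\citet{UMA} showed that adaptivity to the environment is compatible with adaptivity to the type of the losses. Their algorithm UMA has regret $O(\sqrt{\tau\log T})$ on every interval, and $O(\log\tau\log T)$ on intervals whose losses are all exp-concave or all strongly convex.

However, the type of the individual losses does not determine how hard an interval is. Consider linear losses $\langle\g_t,\cdot\rangle$, and say that $[p,q]$ has \emph{drift} $L>0$ if
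\begin{equation}\label{eqn:drift}
\|\g_p+\cdots+\g_t\|\geq L(t-p+1),\quad\forall t\in[p,q].
\end{equation}
If $\Omega$ is a ball, follow-the-leader (FTL) started in round $p$ has regret $O(\log\tau)$ on such an interval \citep{HLGS17}, although no loss is curved. What helps is that each cumulative loss grows quadratically away from its minimizer. UMA can suffer regret $\Omega(\sqrt\tau)$ on the same interval (Section~\ref{sec:challenge}). It is therefore natural to ask whether one algorithm can exploit the growth of the cumulative loss on every interval, without knowing where the interval starts.

We show that it can. Our algorithm, Chain Of Leaders (COL), starts new experts in every round and combines them one at a time, in order of age. If the cumulative losses of an interval grow with exponent $\kappa$ (Definition~\ref{def:growth}), the universal version of COL guarantees
\[
\Reg(p,q)=\begin{cases}
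O(\log T), & 1\le\kappa<2,\\
O(\log\tau\log T), & \kappa=2,\\
O\big(\tau^{\frac{\kappa-2}{2\kappa-2}}(\log T)^{\frac{\kappa}{2\kappa-2}}\big), & \kappa>2.
\end{cases}
\]
It does not need the growth parameters, and it retains the rates of UMA for convex, exp-concave and strongly convex losses. To our knowledge, no $o(\sqrt\tau)$ adaptive regret bound was known under this condition for adversarial losses, even for linear losses over a ball. We prove that the first and third rates are optimal, including the power of $\log T$, and that the second is optimal up to the factor $\log\tau$.

Unlike UMA, the general algorithm uses the whole function $f_t$, needs to know $T$, and is computationally expensive. For linear losses over strongly convex sets, we give a variant that keeps $O(\log^2T)$ experts, as UMA does, and has polylogarithmic regret on all intervals with a prescribed constant drift.

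\section{Related work}
We discuss fast rates for static regret first, and then adaptive regret.

\subsection{Static regret}
Convex losses admit $O(\sqrt T)$ regret \citep{Zin03}, while exp-concave and strongly convex losses admit $O(\log T)$ regret \citep{HAK07}. Universal algorithms obtain these rates without knowing the type \citep{EK16,Maler}. Bounds in terms of accumulated strong convexity are given by \citet{BHR08} and \citet{CPT26}.

\citet{HLGS17} discovered that under (\ref{eqn:drift}) with $p=1$, FTL has logarithmic regret over strongly convex sets; see also \citet{Mol20}. \citet{KAP21} extend the analysis to uniformly convex sets. For stochastic losses, \citet{TI24} prove that universal algorithms exploit the curvature of the domain, and their rate over uniformly convex sets has the same exponents as our third bound. Their argument relies on the expected loss of each round growing around one common minimizer, up to corruptions. Condition (\ref{eqn:drift}) gives no such control.

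Robustness of FTL is well understood for static regret. FlipFlop \citep{REGK14} and $(\mathcal A,\mathcal B)$-Prod \citep{SNL14}, which builds on \citet{EKMW08}, combine a worst-case guarantee with the actual regret of FTL, up to constants. Theorem~\ref{thm:ftl} shows that this is impossible for adaptive regret.

\subsection{Adaptive regret}
Follow-the-leading-history (FLH) starts an expert in every round and has $O(\log T)$ adaptive regret for exp-concave or strongly convex losses with a known modulus \citep{HS07,ZYJZ18}. For convex losses, geometric covering (GC) intervals lead to $O(\sqrt{\tau\log T})$ \citep{DGS15,JOWW17}. UMA and its successors handle the three types together \citep{UMA,UMA25}. Other refinements replace $\tau$ by the loss of the comparator \citep{ZLZ19}, the squared gradient norms \citep{Cut20}, or the gradient variation \citep{XWZZ26}. Each of these quantities can be of order $\tau$ under (\ref{eqn:drift}).

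Our construction borrows several ideas. Combining two learners at almost no cost relative to one of them is due to \citet{EKMW08}. Chains of such combiners, ordered by time scale, yield $\widetilde O(\sqrt\tau)$ adaptive regret \citep{KP11,DM19,ZJYY22}. The grid of learning rates comes from MetaGrad \citep{EK16}. Definition~\ref{def:retro} abstracts a property of leaders that underlies the be-the-leader argument \citep{KV05} and the nonnegativity of their regret \citep{GM16}. The new observation is that a chain ordered by \emph{age} preserves this property, which confines its decisions to sublevel sets of the cumulative loss.

\section{Main results}
After the preliminaries, we introduce COL and apply it to quadratic growth. We then give the universal version, the efficient variant, and the lower bounds.

\subsection{Preliminaries}
The learner knows $T\geq2$ and the constants in the following assumptions. Norms are Euclidean, and $O(\cdot)$ bounds are stated for $\tau\ge2$.

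\begin{ass}\label{ass:1}
The domain $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$.
\end{ass}
\begin{ass}\label{ass:2}
Every $f_t$ is convex and $G$-Lipschitz on $\Omega$.
\end{ass}

Write $F_{p,t}=\sum_{s=p}^tf_s$ and $F^*_{p,t}=\min_\Omega F_{p,t}$, with $F_{p,p-1}=0$. A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave, and $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex.

\begin{definition}\label{def:growth}
Let $\gamma\in(0,1]$ and $\kappa\geq1$. The interval $[p,q]$ has $(\gamma,\kappa)$-growth if for every $t\in[p,q]$ there is $\vu_t\in\Omega$ such that
\[
F_{p,t}(\w)-F^*_{p,t}\geq\gamma GD\,(t-p+1)\left(\frac{\|\w-\vu_t\|}{D}\right)^{\kappa},\quad\forall\w\in\Omega.
\]
\end{definition}

The minimizer $\vu_t$ may move, and nothing is required of subintervals that start after $p$. Losses whose moduli of strong convexity are bounded below on average over each prefix have growth with $\kappa=2$. Linear losses over the simplex have growth with $\kappa=1$ when the best coordinate leads by a linearly increasing gap.

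Curved domains give further examples. The set $\Omega$ is $(\mu,\kappa)$-uniformly convex if, for all $\x,\y\in\Omega$ and $s\in[0,1]$, it contains the ball of radius $\mu s(1-s)\|\x-\y\|^\kappa$ around $s\x+(1-s)\y$. The case $\kappa=2$ is that of strongly convex sets, and includes the unit ball with $\mu=1/2$. For linear losses, put $\g_{p,t}=\sum_{s=p}^t\g_s$. Taking $\x=\w$, taking $\y$ to be a minimizer $\vu_t$, and letting $s\to0$ gives
\begin{equation}\label{eqn:curved}
F_{p,t}(\w)-F^*_{p,t}\geq\mu\|\g_{p,t}\|\,\|\w-\vu_t\|^\kappa .
\end{equation}
Hence drift implies growth with exponent $\kappa$.

Our general bounds assume no particular form of growth. For $B>0$, define
\[
\rho_{p,t}(B)=\operatorname{diam}\{\w\in\Omega:F_{p,t}(\w)\le F^*_{p,t}+B\},\qquad
\bar\rho_{p,t}(B)^2=\sup_{B'\geq B}\frac{B}{B'}\rho_{p,t}(B')^2,
\]
and the \emph{widths}
\[
W_{p,q}(B)=G^2\sum_{t=p}^q\rho_{p,t-1}(B)^2,\qquad
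\Wb_{p,q}(B)=G^2\sum_{t=p}^q\bar\rho_{p,t-1}(B)^2 .
\]
They satisfy $W_{p,q}(B)\le\Wb_{p,q}(B)\le G^2D^2\tau$. The envelope $\bar\rho$ is analogous to the sub-root bounds of localized statistical learning \citep{BBM05}. Finally, we fix a point $\w_0\in\Omega$ and set
\[
\Lambda=\ln(60T^2),\qquad \cS=\left\{\frac{2^{-i}}{5GD}: i=0,1,\ldots,\lceil\log_2T\rceil\right\}.
\]

\subsubsection{Technical challenge}\label{sec:challenge}
The first difficulty is that subintervals do not inherit growth. Thus we cannot split $[p,q]$ into the GC intervals $[i2^k,(i+1)2^k-1]$, $i\geq1$, $k\geq0$, and treat the pieces separately.

This is a limitation of the algorithms, and not only of their analysis. Every GC interval that contains round $2^k$ starts there, so UMA, with experts initialized at a fixed point, forgets all earlier losses in that round. Let $\Omega=[-1,1]$, $f_t(w)=-\xi_tw$ with $\xi_t\in\{\pm1\}$, and $n=2^{k-2}$. By Khintchine's inequality, some choice of signs on $[2^k,2^k+n-1]$ forces regret at least $\sqrt{n/2}$ against some $u\in\{\pm1\}$. Put $\xi_t=u$ in the preceding $2n$ rounds. The resulting interval has length $\tau=3n$ and drift $1/3$, and the regret on it is at least $\sqrt{\tau/6}$.

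The second difficulty persists if we start an expert in every round. Universal meta-algorithms pay for the squared distance between their decision and that of the expert, and cancel this cost with the curvature of the same round's loss. Linear losses offer nothing to cancel it with. We will show instead that the distance is small whenever it has to be paid for.

\subsection{An adaptive algorithm for quadratic growth}
\subsubsection{Review of regularized leaders}
The learners that we combine output a decision $\x_t\in\Omega$ and, after seeing $f_t$, \emph{report} a number $\ell_t$.

\begin{definition}\label{def:retro}
A learner is retrospective from round $p$ if, for all $p\le r\le t$,
\begin{equation}\label{eqn:retro}
\ell_t\geq f_t(\x_t)\qquad\text{and}\qquad\sum_{s=r}^t\ell_s\geq F_{r,t}(\x_{t+1}).
\end{equation}
Its reported regret on $[p,q]$ is $R=\max_{p-1\le t\le q}\big(\sum_{s=p}^t\ell_s-F^*_{p,t}\big)\geq0$.
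\end{definition}

The second inequality says that the current decision would have done at least as well as the reports on every recent stretch of time.

Let $\Phi$ be a nonnegative function of probability distributions on $\Omega$. The \emph{regularized leader} started in round $p$ computes, for $t\geq p-1$,
\[
\Psi_t=\min_P\big\{\E_P[F_{p,t}]+\Phi(P)\big\}
\]
and a minimizer $P_{t+1}$. In round $t$ it plays the mean $\e_t$ of $P_t$ and reports $\max\{f_t(\e_t),\Psi_t-\Psi_{t-1}\}$. The minimum is attained for every $\Phi$ that we use, and $\Phi=0$ gives FTL.

\begin{lemma}\label{lem:leader}
A regularized leader started in round $p$ is retrospective from $p$.
\end{lemma}

\subsubsection{Our approach}
The basic component is the \emph{gate} in Algorithm~\ref{alg:gate}. It mixes an older learner, the incumbent, with a new expert, the challenger, by exponential weights on their reports. The challenger starts with a handicap of $\Lambda/\eta$. Whenever mixing would cost more than exponential weights can absorb, the handicap rises by the amount $c_t$ that covers the excess. This amount is the solution of a scalar equation and has a closed form. The incumbent is never charged.

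\begin{algorithm}[t]
\caption{Gate created in round $p$ with learning rate $\eta$}\label{alg:gate}
\begin{algorithmic}[1]
\STATE Set $A_{p-1}=0$ and $E_{p-1}=\Lambda/\eta$
\FOR{$t=p$ {\bfseries to} $T$}
\STATE Receive $\va_t$ from the incumbent and $\e_t$ from the challenger
\STATE Set $\theta_t=1/\big(1+e^{\eta(E_{t-1}-A_{t-1})}\big)$ and output $\x_t=(1-\theta_t)\va_t+\theta_t\e_t$
\STATE Observe $f_t$ and the reports $\ell^a_t$ and $\ell^e_t$ of the incumbent and the challenger
\STATE Let $c_t\geq0$ be the smallest number for which
\[
\ell_t:=-\frac1\eta\ln\left((1-\theta_t)e^{-\eta\ell^a_t}+\theta_te^{-\eta(\ell^e_t+c_t)}\right)\geq f_t(\x_t)
\]
\STATE Report $\ell_t$, and set $A_t=A_{t-1}+\ell^a_t$ and $E_t=E_{t-1}+\ell^e_t+c_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Chain Of Leaders (COL)}\label{alg:col}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} between one and three regularizers for each $\eta\in\cS$
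\STATE Start the chain with a learner that always outputs $\w_0$ and reports $f_t(\w_0)$
\FOR{$t=1$ {\bfseries to} $T$}
\FORALL{$\eta\in\cS$ and each of its regularizers $\Phi$}
\STATE Append a gate with rate $\eta$, whose incumbent is the last member of the chain and whose challenger is the leader regularized by $\Phi$ and started in round $t$
\ENDFOR
\STATE Compute the outputs from first to last, and submit the last one as $\w_t$
\STATE Observe $f_t$, and compute the reports from first to last
\ENDFOR
\end{algorithmic}
\end{algorithm}

COL, shown in Algorithm~\ref{alg:col}, links the gates in the order of their creation. Because of this order, the incumbent of a gate created in round $p$ contains no expert that starts after $p$, and it is retrospective from $p$. If the incumbent has reported much more than $F^*_{p,t}$, the gate ignores it and the handicap hardly rises. Otherwise, (\ref{eqn:retro}) places its current decision in a low sublevel set of $F_{p,t}$, next to the decision of the challenger, and mixing the two is cheap. This gives the following guarantee.

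\begin{thm}\label{thm:col}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, COL satisfies the following for every $[p,q]\subseteq[T]$.
\begin{enumerate}
\item[(a)] Let $40GD\Lambda\le B\le GDT$, and let $\eta$ be the element of $\cS$ in $[8\Lambda/B,16\Lambda/B)$. Suppose that $B^2\geq128\Lambda W_{p,q}(B)$, and that an expert created in round $p$ for this $\eta$ has reported regret at most $B/4$ on $[p,q]$. Then $\Reg(p,q)\le B$.
\item[(b)] Suppose that $f_p,\ldots,f_q$ are $\eta$-exp-concave for some $\eta\in\cS$, and that an expert created in round $p$ for this $\eta$ has reported regret $R$ on $[p,q]$. Then $\Reg(p,q)\le R+\Lambda/\eta+GD$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ftl}
Let $\Phi=0$ be among the regularizers of every $\eta$. Suppose that for each $t\in[p,q]$ there are $\sigma_t\geq0$ and $\vu_t$ with $F_{p,t}(\w)-F^*_{p,t}\geq\sigma_t\|\w-\vu_t\|^2$ on $\Omega$. Then
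\[
\Reg(p,q)\le512\Lambda H,\qquad\text{where } H=GD+\sum_{t=p}^q\min\left\{GD,\frac{G^2}{\sigma_t}\right\}.
\]
\end{cor}

\paragraph{Remark} The sum in $H$ is the usual stability bound of FTL started in round $p$. COL attains it on all intervals at the price of a factor $O(\log T)$. For linear losses over a $(\mu,2)$-uniformly convex set, (\ref{eqn:curved}) gives regret $O\big((GD+\frac{G^2}{\mu L}\log\tau)\log T\big)$ on every interval with drift $L$, without knowledge of $\mu$ or $L$.

\subsection{A universal algorithm}
FTL is too unstable when the sublevel sets are large. To complement it, we need a retrospective expert whose regularization adjusts to the size and the location of these sets. We obtain one by rewarding the logarithm of the variance $V(P)=\E_P\|\w-\E_P\w\|^2$:
\[
\Phi^{\rm var}_\eta(P)=\frac1\eta\ln\frac{D^2+D^2/T}{V(P)+D^2/T}.
\]
For exp-concave losses we use $\Phi^{\rm ent}_\eta(P)=\frac1\eta\mathrm{KL}(P\|U)$, where $U$ is uniform on $\Omega$ within its affine hull. This is continuous exponential weights \citep{HAK07}. \emph{Universal COL} is Algorithm~\ref{alg:col} with the regularizers $0$, $\Phi^{\rm var}_\eta$ and $\Phi^{\rm ent}_\eta$.

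\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and \ref{ass:2}, for every $[p,q]\subseteq[T]$, universal COL satisfies
\begin{equation}\label{eqn:main}
\Reg(p,q)\le\inf\left\{B\geq40GD\Lambda:\ B^2\geq128\Lambda\Wb_{p,q}(B)\right\}
\end{equation}
and $\Reg(p,q)\le12GD\sqrt{\tau\Lambda}$. If $[p,q]$ has $(\gamma,\kappa)$-growth, then
\[
\frac{\Reg(p,q)}{GD}\le\begin{cases}
\dfrac{1024\Lambda}{(2-\kappa)\gamma}, & 1\le\kappa<2,\\[2ex]
\dfrac{512\Lambda(2+\ln\tau)}{\gamma}, & \kappa=2,\\[2ex]
\gamma^{-\frac1{\kappa-1}}\,\tau^{\frac{\kappa-2}{2\kappa-2}}\left(\dfrac{640\kappa\Lambda}{\kappa-2}\right)^{\frac{\kappa}{2\kappa-2}}, & \kappa>2.
\end{cases}
\]
Moreover, the regret is $O\big((GD+\frac1\alpha)(d\log\tau+\log T)\big)$ if $f_p,\ldots,f_q$ are $\alpha$-exp-concave, and $O\big((GD+\frac{G^2}\lambda)\log T\big)$ if they are $\lambda$-strongly convex.
\end{thm}

\paragraph{Remark} The growth parameters may differ between intervals, including overlapping ones. The last two bounds are those of FLH with a known modulus, and we include them to show that no rate of UMA is lost. We do not know how to implement the leader regularized by $\Phi^{\rm var}_\eta$ efficiently for general losses and domains.

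\subsection{An efficient variant for linear losses}
COL runs $O(t\log T)$ gates in round $t$. For linear losses we can discard most of them, provided that the data decide which starting rounds survive. Define the score of a starting round $r$ at time $t$ as the drift observed so far,
\[
h_r(t)=\min_{r\le s\le t}\frac{\|\g_{r,s}\|}{s-r+1}.
\]

\emph{Pruned COL} has an integer parameter $K\geq12$ and uses the regularizers $0$ and $\Phi^{\rm quad}_\eta(P)=\E_P\|\w-\w_0\|^2/(\eta D^2)$. It holds a tournament along the GC intervals. A singleton $\{r\}$ is \emph{decided} from the outset, with winner $r$. A longer GC interval $J$ is decided in round $t_J=\max J+K|J|$, when the winners of its two halves are compared. The one with the higher score at $t_J$ wins $J$, with ties broken arbitrarily, and the other is \emph{removed}. To remove $r$, we set $c_{t_J}=\infty$ in all gates created in round $r$. These gates then copy their incumbents forever and can be deleted.

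\begin{thm}\label{thm:prune}
Let Assumption~\ref{ass:1} hold and let $f_t=\langle\g_t,\cdot\rangle$ with $\|\g_t\|\le G$. Pruned COL keeps $O(K\log^2T)$ gates, each of which needs $O(d)$ arithmetic operations and one projection or linear optimization per round. Its regret is $O(GD\sqrt{\tau\log T})$ on every interval. If $\Omega$ is $(\mu,2)$-uniformly convex, then on every interval with drift $L\geq24G/K$,
\[
\Reg(p,q)=O\left(\left(GD+\frac{G^2}{\mu L}\right)\log^2\tau\log T\right).
\]
\end{thm}

\paragraph{Remark} By linearization, Theorem~\ref{thm:prune} also applies to convex losses with one gradient per round. The drift is then that of the observed gradients.

\subsection{Lower bounds}
Both results below also hold for the expected regret of randomized algorithms.

\begin{thm}\label{thm:lower}
Fix $\kappa\geq1$, $\Omega=[0,1]$ and $G=D=1$. Let $T$ be sufficiently large and $\ln T\le\tau\le T^{1/13}$. Suppose that an algorithm has $\Reg(1,T)\le T^{2/3}$ on all sequences satisfying Assumption~\ref{ass:2}. Then some such sequence has an interval of length $\tau$ with $(\frac1{4\kappa},\kappa)$-growth on which the regret is $\Omega(\log T)$ if $\kappa<2$, and $\Omega\big(\tau^{\frac{\kappa-2}{2\kappa-2}}(\log T)^{\frac\kappa{2\kappa-2}}\big)$ if $\kappa\geq2$.
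\end{thm}

\begin{thm}\label{thm:ftl}
Let $\Omega=[-1,1]$ and $T\geq36$. For every algorithm there are losses $f_t(w)=-\xi_tw$ with $\xi_t\in\{\pm1\}$, and an interval $[p,q]$, such that FTL started in round $p$ has regret at most $2$ on $[p,q]$, while the algorithm has regret greater than $\frac12\lfloor\sqrt T/6\rfloor$.
\end{thm}

\paragraph{Remark} Universal COL meets the hypothesis of Theorem~\ref{thm:lower} for large $T$. So, for constant $\gamma$ and in the stated range of $\tau$, its rates are optimal when $\kappa\neq2$. Theorem~\ref{thm:ftl} shows that $H$ in Corollary~\ref{cor:ftl} cannot be replaced by the actual regret of FTL, and hence that the width condition in Theorem~\ref{thm:col}(a) cannot be dropped.

\section{Analysis}
We repeatedly use the trivial bound $\Reg(p,q)\le GD\tau$. In particular, when proving $\Reg(p,q)\le B$ we may assume $B\le GDT$.

\subsection{Proof of Theorem~\ref{thm:col}}
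The following lemma describes a single gate.

\begin{lemma}\label{lem:gate}
Consider a gate created in round $p$ with $\eta\le\frac1{5GD}$, whose incumbent and challenger are retrospective from $p$. Then the gate is well defined and retrospective from $p$, and for all $t\geq p$,
\begin{align}
\sum_{s=p}^t\ell_s&\le\min\{A_t,E_t\}+\frac{e^{-\Lambda}}\eta,\label{eqn:gate:1}\\
c_t&\le2\eta G^2(1-\theta_t)\|\va_t-\e_t\|^2.\label{eqn:gate:2}
\end{align}
Moreover, $c_t=0$ if $f_t$ is $\eta$-exp-concave.
\end{lemma}

Number the gates in order of creation. Gate $k$ has starting round $p_k$, rate $\eta_k$ and reports $\ell^k_t$, and $n(t)$ denotes the last gate in round $t$. The constant learner is retrospective from round $1$, and $p_k$ is nondecreasing in $k$. By Lemmas~\ref{lem:leader} and \ref{lem:gate} and induction, gate $k$ and its incumbent are retrospective from $p_k$.

Let $j$ be the gate whose challenger is the expert in the statement, so $p_j=p$. From now on, $A_t$, $E_t$, $\theta_t$, $c_t$, $\va_t$ and $\e_t$ refer to this gate. Let $b_t=\Lambda/\eta+\sum_{s=p}^tc_s$ be its handicap, and let $R$ be the reported regret of its challenger. Then
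\begin{equation}\label{eqn:E}
E_t\le F^*_{p,t}+R+b_t,\qquad p-1\le t\le q.
\end{equation}
Since $p_k\geq p$ for $k>j$, telescoping along the chain gives
\[
\sum_{t=p}^qf_t(\w_t)\le\sum_{t=p}^q\ell_t^{n(t)}
=\sum_{t=p}^q\ell^j_t+\sum_{k=j+1}^{n(q)}\sum_{t=p_k}^q\big(\ell^k_t-\ell^{k-1}_t\big)
\overset{(\ref{eqn:gate:1})}{\le}E_q+\sum_{k=j}^{n(q)}\frac{e^{-\Lambda}}{\eta_k}.
\]
We have $\sum_{\eta\in\cS}1/\eta\le20GDT$, and each rate is used by at most $3T$ gates. The last sum is therefore at most $GD$, and
\begin{equation}\label{eqn:chain}
\Reg(p,q)\le R+b_q+GD.
\end{equation}
In case (b), $b_q=\Lambda/\eta$, and we are done.

In case (a), the required $\eta$ exists because $\min\cS\le8\Lambda/B\le\max\cS$. We show by induction that $b_t\le B/2$ for $p-1\le t\le q$. Initially $b_{p-1}=\Lambda/\eta\le B/8$.

Consider a round $s\in[p,q]$ with $b_{s-1}\le B/2$. Since the challenger is retrospective,
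\[
F_{p,s-1}(\e_s)\le F^*_{p,s-1}+B/4.
\]
Suppose first that $1-\theta_s\geq1/T$. As $1-\theta_s\le e^{\eta(E_{s-1}-A_{s-1})}$ and the incumbent is retrospective,
\[
F_{p,s-1}(\va_s)\le A_{s-1}\le E_{s-1}+\frac{\ln T}\eta\overset{(\ref{eqn:E})}{\le}F^*_{p,s-1}+\frac B4+\frac B2+\frac B8 .
\]
Both decisions thus lie in the sublevel set of height $B$, and $\|\va_s-\e_s\|\le\rho_{p,s-1}(B)$. If instead $1-\theta_s<1/T$, we use $\|\va_s-\e_s\|\le D$. In either case (\ref{eqn:gate:2}) yields
\[
c_s\le2\eta G^2\rho_{p,s-1}(B)^2+\frac{2\eta G^2D^2}T .
\]
If $b_{t-1}\le B/2$, this applies to all $s\le t$, because the handicap is nondecreasing. Therefore
\[
b_t\le\frac B8+\frac{32\Lambda}BW_{p,q}(B)+GD\le\frac B8+\frac B4+\frac B{40}\le\frac B2,
\]
which completes the induction. Now (\ref{eqn:chain}) gives $\Reg(p,q)\le B/4+B/2+B/40\le B$.

\subsection{Proof of Lemma~\ref{lem:gate}}
Fix $t$ and write $\theta=\theta_t$ and $y=\eta(f_t(\va_t)-f_t(\e_t))$, so that $|y|\le1/5$. Let $\ell(c)$ be the expression in Step~6 with $c$ in place of $c_t$. It is continuous and increasing in $c$. Since reports dominate losses,
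\begin{equation}\label{eqn:mix}
e^{-\eta\ell(c)}\le(1-\theta)e^{-\eta f_t(\va_t)}+\theta e^{-\eta f_t(\e_t)-\eta c}.
\end{equation}
If $f_t$ is $\eta$-exp-concave, this shows that $\ell(0)\geq f_t(\x_t)$, so $c_t=0$.

In general, take $c=2(1-\theta)y^2/\eta$. We combine (\ref{eqn:mix}) with the convexity of $f_t$, and then use $e^{sz}\le1+s(e^z-1)$ for $s\in[0,1]$:
\[
e^{\eta(f_t(\x_t)-\ell(c))}\le(1-\theta)e^{-\theta y}+\theta e^{(1-\theta)(y-2y^2)}\le1+\theta(1-\theta)\big(e^{-y}+e^{y-2y^2}-2\big).
\]
The right side is at most $1$, because
\[
e^{-y}+e^{y-2y^2}=2e^{-y^2}\cosh(y-y^2)\le2e^{-y^2+y^2(1-y)^2/2}\le2 .
\]
Hence $c_t$ exists and is at most $c$. Since $|y|\le\eta G\|\va_t-\e_t\|$, this proves (\ref{eqn:gate:2}).

Next, let $M(A,E)=-\frac1\eta\ln(e^{-\eta A}+e^{-\eta E})$. By the definition of $\theta_t$,
\[
\ell_t=M(A_t,E_t)-M(A_{t-1},E_{t-1}).
\]
Then (\ref{eqn:gate:1}) follows from $M(A,E)\le\min\{A,E\}$ and $-M(0,\Lambda/\eta)\le e^{-\Lambda}/\eta$.

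Finally, $M$ is concave, and its gradient at $(A_t,E_t)$ is $(1-\theta_{t+1},\theta_{t+1})$. For $p\le r\le t$,
\begin{align*}
\sum_{s=r}^t\ell_s&=M(A_t,E_t)-M(A_{r-1},E_{r-1})\\
&\geq(1-\theta_{t+1})(A_t-A_{r-1})+\theta_{t+1}(E_t-E_{r-1})\\
&\geq(1-\theta_{t+1})F_{r,t}(\va_{t+1})+\theta_{t+1}F_{r,t}(\e_{t+1})\ \geq\ F_{r,t}(\x_{t+1}),
\end{align*}
where we used $c_s\geq0$, (\ref{eqn:retro}) for both inputs, and convexity. The inequality $\ell_t\geq f_t(\x_t)$ holds by construction, so the gate is retrospective.

\subsection{Proof of Corollary~\ref{cor:ftl}}
The classical regret bounds for leaders also hold for their reported regret.

\begin{lemma}\label{lem:classical}
Let $R$ be the reported regret on $[p,q]$ of a regularized leader started in round $p$.
\begin{enumerate}
\item[(a)] If $\Phi=0$ and $\sigma_t$ is as in Corollary~\ref{cor:ftl}, then $R\le\sum_{t=p}^q\min\{GD,G^2/\sigma_t\}$.
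\item[(b)] If $\Phi=\Phi^{\rm quad}_\eta$, then $R\le1/\eta+\eta G^2D^2\tau$.
\item[(c)] If $\Phi=\Phi^{\rm ent}_\eta$ and $f_p,\ldots,f_q$ are $\eta$-exp-concave, then $R\le d\ln\tau/\eta+GD$.
\end{enumerate}
\end{lemma}

Take $B=512\Lambda H$, which exceeds $40GD\Lambda$. For $t\in[p,q]$,
\[
G^2\rho_{p,t}(B)^2\le\min\{G^2D^2,4BG^2/\sigma_t\}\le4B\min\{GD,G^2/\sigma_t\},
\]
and $G^2\rho_{p,p-1}(B)^2\le4BGD$. Thus $W_{p,q}(B)\le4BH=B^2/(128\Lambda)$. FTL has $R\le H\le B/4$, so Theorem~\ref{thm:col}(a) applies.

\subsection{Proof of Theorem~\ref{thm:main}}
We first bound the reported regret of the new expert.

\begin{lemma}\label{lem:var}
For every $B\geq1/\eta$, the leader regularized by $\Phi^{\rm var}_\eta$ and started in round $p$ has reported regret on $[p,q]$ at most
\[
\frac\Lambda\eta+\frac\eta2\Wb_{p,q}(B)+\frac{\eta G^2D^2}4 .
\]
\end{lemma}

Let $B$ belong to the set in (\ref{eqn:main}), and choose $\eta$ as in Theorem~\ref{thm:col}(a). Lemma~\ref{lem:var} gives $R\le B/8+B/16+GD/20\le B/4$. Since $W_{p,q}\le\Wb_{p,q}$, this proves (\ref{eqn:main}).

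Now take $B=12GD\sqrt{\tau\Lambda}$. If $\tau\le144\Lambda$, then $\Reg(p,q)\le GD\tau\le B$. Otherwise $B$ belongs to the set in (\ref{eqn:main}), because $\Wb_{p,q}(B)\le G^2D^2\tau$.

Next, assume $(\gamma,\kappa)$-growth. With $\beta=B/(GD)$ and $n=t-p+1\geq1$, we have
\begin{equation}\label{eqn:rho}
\rho_{p,t}(B)^2\le D^2\min\left\{1,\,4\left(\frac\beta{\gamma n}\right)^{2/\kappa}\right\}.
\end{equation}

For $\kappa=2$, we apply Corollary~\ref{cor:ftl} with $\sigma_t=\gamma Gn/D$, for which $H\le GD(2+\ln\tau)/\gamma$.

For $\kappa<2$, the interval also has $(\gamma,2)$-growth, so FTL has $R\le GD(1+\ln\tau)/\gamma\le GD\Lambda/\gamma$. Take $\beta=\frac{1024\Lambda}{(2-\kappa)\gamma}$ and $m=\beta/\gamma\geq1$. Comparing the sum of (\ref{eqn:rho}) with an integral,
\[
\frac{W_{p,q}(B)}{G^2D^2}\le1+m+4\int_m^\infty\left(\frac mx\right)^{2/\kappa}dx
=1+m+\frac{4\kappa m}{2-\kappa}\le\frac{8m}{2-\kappa}=\frac{\beta^2}{128\Lambda}.
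\]
Since $R\le B/4$, Theorem~\ref{thm:col}(a) applies.

For $\kappa>2$, the function $B'\mapsto (B')^{2/\kappa-1}$ is decreasing, so $\bar\rho_{p,t}(B)^2\le4D^2(\frac\beta{\gamma n})^{2/\kappa}$. For $\beta\geq1$, summation gives
\[
\frac{\Wb_{p,q}(B)}{G^2D^2}\le\frac{5\kappa}{\kappa-2}\left(\frac\beta\gamma\right)^{2/\kappa}\tau^{1-2/\kappa}.
\]
The value of $\beta$ stated in the theorem makes the right side equal to $\beta^2/(128\Lambda)$. This value is at least a weighted geometric mean of $\tau$ and $640\Lambda$. So either $\beta\geq\tau$ and the claim is trivial, or $\beta\geq640\Lambda$ and (\ref{eqn:main}) applies.

Finally, let the losses be $\alpha$-exp-concave. If $\alpha<\min\cS$, then $\Reg(p,q)\le GDT\le1/\alpha$. Otherwise, let $\eta$ be the largest element of $\cS$ that is at most $\alpha$. The losses are $\eta$-exp-concave and $1/\eta\le5GD+2/\alpha$, so Theorem~\ref{thm:col}(b) and Lemma~\ref{lem:classical}(c) give the claim. A $\lambda$-strongly convex loss is $\lambda/G^2$-exp-concave (Appendix~\ref{app:sc}). In that case we argue in the same way, using Lemma~\ref{lem:classical}(a) with $\sigma_t=\lambda n/2$.

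\subsection{Proof of Lemma~\ref{lem:var}}
Write $\Phi=\Phi^{\rm var}_\eta$. The objective is weakly continuous on the compact set of distributions over $\Omega$, so minimizers exist. Fix $t\in[p,q]$, and put $F=F_{p,t-1}$, $P=P_t$ and $v=V(P)+D^2/T$.

For $\w\in\Omega$, mixing $P$ with a point mass of weight $s$ at $\w$ gives variance $(1-s)V(P)+s(1-s)\|\w-\e_t\|^2$. The derivative of the objective at $s=0$ is nonnegative, that is,
\begin{equation}\label{eqn:foc}
F(\w)-\E_P[F]\geq\frac{\|\w-\e_t\|^2-V(P)}{\eta v},\quad\forall\w\in\Omega.
\end{equation}

We first deduce stability. Let $Q$ be any distribution, and let $z$ be the distance from its mean to $\e_t$. Integrating (\ref{eqn:foc}) over $Q$, and using the concavity of the logarithm, we get
\[
\E_Q[F]-\E_P[F]\geq\frac{z^2+V(Q)-V(P)}{\eta v},\qquad
\Phi(Q)-\Phi(P)\geq-\frac{V(Q)-V(P)}{\eta v}.
\]
Also, $\E_Q[f_t]\geq f_t(\e_t)-Gz$ by Jensen's inequality. Adding the three inequalities and minimizing over $Q$,
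\[
\Psi_t-\Psi_{t-1}\geq f_t(\e_t)+\min_{z\geq0}\left(\frac{z^2}{\eta v}-Gz\right)=f_t(\e_t)-\frac{\eta G^2v}4 .
\]
Hence the report of round $t$ is at most $\Psi_t-\Psi_{t-1}+\eta G^2v/4$.

We next bound $v$. Let $\vu$ minimize $F$. Taking $\w=\vu$ in (\ref{eqn:foc}) shows that $\E_P[F]-F(\vu)\le1/\eta$. The definition of $\bar\rho$, with $B'=\max\{B,F(\w)-F(\vu)\}$, gives
\[
\|\w-\vu\|^2\le\bar\rho_{p,t-1}(B)^2\left(1+\frac{F(\w)-F(\vu)}B\right),\quad\forall\w\in\Omega .
\]
As $B\geq1/\eta$, we obtain $V(P)\le\E_P\|\w-\vu\|^2\le2\bar\rho_{p,t-1}(B)^2$.

It remains to sum the reports. Since $0\le\Phi\le\ln(T+1)/\eta\le\Lambda/\eta$, we have $\Psi_t-\Psi_{p-1}\le F^*_{p,t}+\Lambda/\eta$ for every $t$, and the lemma follows.

\subsection{Proof of Theorem~\ref{thm:prune}}
\paragraph{Number of gates} The parent of a GC interval is the GC interval of twice its length that contains it, if there is one. Each surviving starting round is the winner of a decided interval whose parent is undecided or does not exist. For each length, $O(K)$ intervals have begun and are undecided, and one interval has no parent. So $O(K\log T)$ starting rounds survive, each with $2|\cS|$ gates.

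\paragraph{Removal} Setting $c_t=\infty$ only increases $\ell_t$. Afterwards $M(A_t,E_t)=A_t$ and $\x_{t+1}=\va_{t+1}$, so
\[
\sum_{s=r}^t\ell_s=A_t-M(A_{r-1},E_{r-1})\geq A_t-A_{r-1}\geq F_{r,t}(\x_{t+1}).
\]
A removed gate thus remains retrospective and satisfies (\ref{eqn:gate:1}). Consequently, Theorem~\ref{thm:col} and Corollary~\ref{cor:ftl} hold on every interval during which its first round is not removed. We call such an interval \emph{intact}.

\paragraph{Partition into intact intervals} Let $n_1,n_2,\ldots$ be integers with
\begin{equation}\label{eqn:offsets}
2\le n_1\le K,\qquad4n_i\le n_{i+1}\le Kn_i/3 .
\end{equation}
Put $r_i=p+n_i$, and let $J_i$ be the GC interval containing $r_i$ with $n_i/4<|J_i|\le n_i/2$. Let $s_i$ be the winner of the largest GC interval $J$ with $r_i\in J\subseteq J_i$ that is decided by round $q$. Then $p+n_i/2<s_i<p+3n_i/2$. With $s_0=p$, the sequence $(s_i)$ is increasing, and the sets
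\[
I_i=[s_i,s_{i+1}-1]\cap[p,q],\qquad i\geq0,
\]
partition $[p,q]$. For $i\geq1$, $I_i$ is empty unless $n_i<2\tau$, so $O(\log\tau)$ of these sets are nonempty.

Each nonempty $I_i$ is intact. Round $s_0$ cannot be removed before round $p+2K>s_1$. For $i\geq1$, if $J_i$ is not decided by round $q$, then $s_i$ survives through round $q$. Otherwise $s_i$ cannot be removed before the parent of $J_i$ is decided, which happens no earlier than round
\[
r_i+2K|J_i|>p+Kn_i/2\geq p+3n_{i+1}/2>s_{i+1}.
\]

\paragraph{Arbitrary intervals} On an intact interval of length $n$, the regret is at most $B=12GD\sqrt{n\Lambda}$. This is trivial for $n\le144\Lambda$. For larger $n$ it follows from Theorem~\ref{thm:col}(a), since Lemma~\ref{lem:classical}(b) gives $R\le B/8+B/9\le B/4$. Choose $n_i=2\cdot4^{i-1}$. Then $|I_i|\le3\cdot4^i$, so $\sum_i\sqrt{|I_i|}=O(\sqrt\tau)$. Regret is subadditive over a partition, which proves the first bound.

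\paragraph{Intervals with drift} Suppose that $[p,q]$ has drift $L\geq24G/K$, and note that $L\le G$. Call $r\geq p$ \emph{good} if $\|\g_{r,t}\|\geq\frac L2(t-r+1)$ for all $t\in[r,q]$.

For every integer $n\geq1$ there is a good $r$ with $n\le r-p\le2Gn/L$. If $p+n>q$, take $r=p+n$. Otherwise we use the rising-sun argument. Let $r-1$ minimize $\phi(t)=\|\g_{p,t}\|-\frac L2(t-p+1)$ over $[p+n-1,q]$. For $t\in[r,q]$,
\[
\|\g_{r,t}\|\geq\phi(t)-\phi(r-1)+\frac L2(t-r+1)\geq\frac L2(t-r+1),
\]
so $r$ is good, and $\frac L2(r-p)\le\phi(r-1)\le\phi(p+n-1)\le Gn$.

Since $8G/L\le K/3$, we can therefore satisfy (\ref{eqn:offsets}) with every $r_i$ good. We claim that if $r\le q$ is good, the winner $s$ of any GC interval $J\ni r$ decided by round $q$ has $h_s(q)\geq L/4$. This is clear for $J=\{r\}$. For a longer $J$, the claim holds by induction for the winner of the half containing $r$. Scores are nonincreasing in time, so $h_s(t_J)\geq L/4$. For $t_J<t\le q$ we have $t-s+1\geq K|J|$, and thus
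\[
\|\g_{s,t}\|\geq\|\g_{r,t}\|-G|J|\geq\frac L2(t-s+1)-\frac32G|J|\geq\frac L4(t-s+1).
\]
This proves the claim. If $r_i>q$, then $s_i=r_i$ and $I_i$ is empty. Hence every nonempty $I_i$ has drift $L/4$. We finish by applying Corollary~\ref{cor:ftl} and (\ref{eqn:curved}) to each of them.

\subsection{Proof of Theorem~\ref{thm:lower}}
Here and in the next proof we may assume that the algorithm is deterministic. Indeed, replacing each decision by its mean does not increase the expected regret on any interval of a fixed sequence.

First let $\kappa\geq2$, and take
\[
f_t(w)=\frac{w^\kappa}{4\kappa}-\frac{\xi_tw}2,\qquad\xi_t\in\{\pm1\}.
\]
For $u,w\geq0$ we have $|w^{\kappa-1}-u^{\kappa-1}|\geq|w-u|^{\kappa-1}$. So $f_t$ exceeds its tangent at $u$ by at least $|w-u|^\kappa/(4\kappa)$, and every interval has $(\frac1{4\kappa},\kappa)$-growth.

Let $P$ make the signs independent and uniform. Comparison with $w=0$ shows that $\E_P\sum_tw_t^\kappa\le4\kappa T^{2/3}$. The first half of the horizon contains at least $T/(4\tau)$ disjoint intervals of length $\tau$. For one of them, say $I$, the variable $Y=\frac1\tau\sum_{t\in I}w_t^\kappa\in[0,1]$ has $\E_PY\le16\kappa T^{-1/3}$.

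Let $\epsilon\in[\tau^{-1/2},1]$ satisfy $\epsilon^2\tau\le\frac16\ln T$. Let $Q$ be as $P$, except that the signs in $I$ have mean $\epsilon$. Then $\E_P(dQ/dP)^2=(1+\epsilon^2)^\tau\le T^{1/6}$, and the Cauchy--Schwarz inequality gives $\E_QY\le4\sqrt\kappa\,T^{-1/12}$. Put $u=\epsilon^{1/(\kappa-1)}$, so that $u\geq T^{-1/(13\kappa)}$ and $u^\kappa=\epsilon u$. For large $T$,
\[
\E_Q\frac1\tau\sum_{t\in I}w_t\le(\E_QY)^{1/\kappa}\le\frac u4 .
\]
Therefore
\begin{equation}\label{eqn:lower}
\E_Q\sum_{t\in I}\big(f_t(w_t)-f_t(u)\big)\geq\tau\left(-\frac{\epsilon u}8+\frac{\epsilon u}2-\frac{\epsilon u}{4\kappa}\right)\geq\frac\tau4\epsilon^{\frac\kappa{\kappa-1}} .
\end{equation}
The choice $\epsilon^2=\ln T/(6\tau)$ proves the claim for $\kappa\geq2$.

For $\kappa<2$, we run the same argument with exponent $2$, length $n=\lfloor\frac16\ln T\rfloor$ and $\epsilon=1$. By (\ref{eqn:lower}), some sequence has an interval of length $n$ in the first half of the horizon on which every loss is $w^2/8-w/2$ and the regret against $u=1$ is at least $n/4$. Repeat this loss until the interval has length $\tau$. Its slope is at most $-1/4$ on $\Omega$. So the regret does not decrease, and the interval has $(\frac14,1)$-growth, which implies $(\frac1{4\kappa},\kappa)$-growth.

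\subsection{Proof of Theorem~\ref{thm:ftl}}
Call $[p,q]$ \emph{one-sided} if $\xi_p+\cdots+\xi_t\neq0$ for all $t\in[p,q]$. On such an interval FTL plays optimally from round $p+1$ on, so its regret is at most $2$. Let $h=\lfloor\sqrt T/6\rfloor$, and suppose that the algorithm has regret at most $h/2$ on all one-sided intervals of all sequences.

Let $\xi_1=\cdots=\xi_h=1$, and let all later signs, continued beyond $T$, be independent and uniform. Write $X_t=\sum_{s\le t}\xi_s$ and $X^k_t=(-1)^kX_t$. Set $s_0=0$ and $\nu_0=h$. Recursively, let $\nu_{k+1}$ be the first $t>\nu_k$ with
\[
Z_t:=\max_{\nu_k\le s\le t}X^k_s-X^k_t=h,
\]
and let $s_{k+1}$ be the last maximizer of $X^k$ on $[\nu_k,\nu_{k+1}]$.

By construction, $X^k_t>X^k_{s_k}$ for $s_k<t\le\nu_k$, and $X^k_{\nu_k}=X^k_{s_k}+h$. It follows that $X^k_t>X^k_{s_k}$ for all $s_k<t<\nu_{k+1}$, and that $X^k_{s_{k+1}}\geq X^k_{s_k}+h$. Define $N$ by $\nu_N\le T<\nu_{N+1}$. The intervals $[s_k+1,s_{k+1}]$ for $k<N$, together with $[s_N+1,T]$, are one-sided and partition $[T]$. The best decision gains at least $h$ on each of the first $N$ and at least $0$ on the last. Hence
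\[
\sum_{t=1}^T\xi_tw_t\geq(N-1)\frac h2 .
\]
The left side has expectation at most $h$, so $\E N\le3$.

On the other hand, $Z_t(Z_t+1)-t$ is a martingale between the stopping times $\nu_k$ and $\nu_{k+1}$, which gives $\E[\nu_{k+1}-\nu_k]=h(h+1)$. Thus $\E\nu_8=8h^2+9h\le T/2$. By Markov's inequality, $N\geq8$ with probability at least $1/2$. So $\E N\geq4$, a contradiction.

\section{Conclusion and future work}
We have shown that fast adaptive regret does not require curved losses. Growth of the cumulative loss is enough, and a single algorithm exploits it on every interval, at the optimal rate for every exponent $\kappa\neq2$.

Two questions remain open. For $\kappa=2$, a factor $\log\tau$ separates our upper and lower bounds. In addition, our efficient variant relies on linear losses and on a lower bound on the drift, and we do not know whether (\ref{eqn:main}) can be attained with polylogarithmically many experts.

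\begin{thebibliography}{99}
\bibitem[Bartlett et~al.(2005)]{BBM05}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4), 2005.

\bibitem[Bartlett et~al.(2008)]{BHR08}
P.~L. Bartlett, E.~Hazan, and A.~Rakhlin. Adaptive online gradient descent. In \emph{NIPS 20}, 2008.

\bibitem[Charikar et~al.(2026)]{CPT26}
M.~Charikar, C.~Pabbaraju, and A.~Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.

\bibitem[Cutkosky(2020)]{Cut20}
A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In \emph{ICML}, 2020.

\bibitem[Daniely and Mansour(2019)]{DM19}
A.~Daniely and Y.~Mansour. Competitive ratio vs regret minimization: Achieving the best of both worlds. In \emph{ALT}, 2019.

\bibitem[Daniely et~al.(2015)]{DGS15}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz. Strongly adaptive online learning. In \emph{ICML}, 2015.

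\bibitem[de~Rooij et~al.(2014)]{REGK14}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen. Follow the leader if you can, hedge if you must. \emph{JMLR}, 15, 2014.

\bibitem[Even-Dar et~al.(2008)]{EKMW08}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning}, 72, 2008.

\bibitem[Gofer and Mansour(2016)]{GM16}
E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103, 2016.

\bibitem[Hazan and Seshadhri(2007)]{HS07}
E.~Hazan and C.~Seshadhri. Adaptive algorithms for online decision problems. \emph{Electronic Colloquium on Computational Complexity}, 88, 2007.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Huang et~al.(2017)]{HLGS17}
R.~Huang, T.~Lattimore, A.~Gy\"orgy, and Cs.~Szepesv\'ari. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.

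\bibitem[Jun et~al.(2017)]{JOWW17}
K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett. Improved strongly adaptive online learning using coin betting. In \emph{AISTATS}, 2017.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kapralov and Panigrahy(2011)]{KP11}
M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. In \emph{NIPS 24}, 2011.

\bibitem[Kerdreux et~al.(2021)]{KAP21}
T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Projection-free optimization on uniformly convex sets. In \emph{AISTATS}, 2021.

\bibitem[Molinaro(2020)]{Mol20}
M.~Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.

\bibitem[Sani et~al.(2014)]{SNL14}
A.~Sani, G.~Neu, and A.~Lazaric. Exploiting easy data in online optimization. In \emph{NIPS 27}, 2014.

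\bibitem[Tsuchiya and Ito(2024)]{TI24}
T.~Tsuchiya and S.~Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. In \emph{NeurIPS}, 2024.

\bibitem[van Erven and Koolen(2016)]{EK16}
T.~van Erven and W.~M. Koolen. MetaGrad: Multiple learning rates in online learning. In \emph{NIPS 29}, 2016.

\bibitem[Wang et~al.(2019)]{Maler}
G.~Wang, S.~Lu, and L.~Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. In \emph{UAI}, 2019.

\bibitem[Xie et~al.(2026)]{XWZZ26}
Y.-F. Xie, S.~Wang, P.~Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

\bibitem[Zhang et~al.(2018)]{ZYJZ18}
L.~Zhang, T.~Yang, R.~Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. In \emph{ICML}, 2018.

\bibitem[Zhang et~al.(2019a)]{ZLZ19}
L.~Zhang, T.-Y. Liu, and Z.-H. Zhou. Adaptive regret of convex and smooth functions. In \emph{ICML}, 2019.

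\bibitem[Zhang et~al.(2019b)]{UMA}
L.~Zhang, G.~Wang, W.-W. Tu, and Z.-H. Zhou. Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions. arXiv:1906.10851, 2019. Conference version, with W.~Jiang, in \emph{NeurIPS}, 2021.

\bibitem[Zhang et~al.(2022)]{ZJYY22}
L.~Zhang, W.~Jiang, J.~Yi, and T.~Yang. Smoothed online convex optimization based on discounted-normal-predictor. In \emph{NeurIPS}, 2022.

\bibitem[Zhang et~al.(2025)]{UMA25}
L.~Zhang, W.~Yang, G.~Wang, W.~Jiang, and Z.-H. Zhou. Dual adaptivity: Universal algorithms for minimizing the adaptive regret of convex functions. arXiv:2508.00392, 2025.

\bibitem[Zinkevich(2003)]{Zin03}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Additional Proofs}
The arguments in this appendix are standard \citep{KV05,HAK07}. We give them because our statements concern reported losses and nonsmooth functions.

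\subsection{Proof of Lemma~\ref{lem:leader}}
The first inequality in (\ref{eqn:retro}) holds by definition. For the second, we use $P_{t+1}$ as a candidate in the problem that defines $\Psi_{r-1}$, and then apply Jensen's inequality:
\[
\sum_{s=r}^t\ell_s\geq\Psi_t-\Psi_{r-1}\geq\E_{P_{t+1}}[F_{r,t}]\geq F_{r,t}(\e_{t+1}).
\]

\subsection{Proof of Lemma~\ref{lem:classical}}
Let $\delta_t=\max\{0,f_t(\e_t)-\Psi_t+\Psi_{t-1}\}$. Since $\Psi_{p-1}\geq0$,
\[
\sum_{s=p}^t\ell_s-F^*_{p,t}\le\Psi_t-F^*_{p,t}+\sum_{s=p}^t\delta_s .
\]

(a) Here $\Psi_t=F^*_{p,t}$, and $\e_t$ minimizes $F_{p,t-1}$. With $z=\|\e_t-\e_{t+1}\|\le D$,
\[
\sigma_tz^2\le F_{p,t}(\e_t)-F^*_{p,t}=\delta_t\le f_t(\e_t)-f_t(\e_{t+1})\le Gz,
\]
where the first inequality holds because $\vu_t=\e_{t+1}$ whenever $\sigma_t>0$. Hence $\delta_t\le\min\{GD,G^2/\sigma_t\}$.

(b) This expert is FTL applied to $F_{p,t}+\|\cdot-\w_0\|^2/(\eta D^2)$. The argument of (a), with $\sigma_t=1/(\eta D^2)$, gives $\delta_t\le\eta G^2D^2$. Also, $\Psi_t\le F^*_{p,t}+1/\eta$.

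(c) We have $\Psi_t=-\frac1\eta\ln\E_U[e^{-\eta F_{p,t}}]$. By exp-concavity, $\Psi_t-\Psi_{t-1}=-\frac1\eta\ln\E_{P_t}[e^{-\eta f_t}]\geq f_t(\e_t)$, so $\delta_t=0$. Let $n=t-p+1$, let $\vu$ minimize $F_{p,t}$, and let $Q$ be uniform on $(1-\frac1n)\vu+\frac1n\Omega$. Then $\mathrm{KL}(Q\|U)\le d\ln n$ and $\E_Q[F_{p,t}]\le F^*_{p,t}+GD$. Thus $\Psi_t\le F^*_{p,t}+GD+d\ln\tau/\eta$.

\subsection{Strong convexity implies exp-concavity}\label{app:sc}
Let $f$ be $\lambda$-strongly convex and $G$-Lipschitz, and put $\alpha=\lambda/G^2$. For $\x,\y\in\Omega$, write $\bar f=\frac12(f(\x)+f(\y))$. Using $\cosh z\le e^{z^2/2}$,
\[
\frac{e^{-\alpha f(\x)}+e^{-\alpha f(\y)}}2\le\exp\left(-\alpha\bar f+\frac{\alpha\lambda}8\|\x-\y\|^2\right)\le e^{-\alpha f((\x+\y)/2)} .
\]
So $e^{-\alpha f}$ is continuous and midpoint concave, and therefore concave.

\end{document}
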